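# Does Weight Decay Let Training Settle? Perpetual Loss Oscillation in Deep ReLU Networks on High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network trained with weight decay $\gamma$ and step size $\eta$ has been observed to keep oscillating while its sharpness sits far below $2/\eta-\gamma$. We prove that this occurs at every depth and identify a mechanism.

First, consider any fully connected ReLU network, a smooth nonnegative loss, and almost any inputs. Small-step gradient descent with weight decay either spends most of its time near stationary points with boundedly many kinks, or raises its objective on a positive fraction of steps forever. This fraction does not vanish as $\eta\to0$.

Second, consider a bias-free network of any fixed depth and widths, trained on a large sample from a high-dimensional two-class Gaussian mixture. The class means are generic, positively correlated, and in a strong-signal range. Then every stationary point with objective below an explicit level pins a constant fraction of the samples to kinks. With high probability, gradient descent cannot converge below that level for any step size. Every small-step run that reaches the level oscillates forever, with sharpness bounded independently of $\eta$.

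## 1 Introduction

Weight decay is widely believed to stabilize training. Saether, Kolic, Poggio and Beneventano [1] tested this belief at the Edge of Stability (EoS) and found an anomaly. Their ReLU network, with $\eta=\gamma=0.02$, levels off at sharpness about 80, although the threshold is $2/\eta-\gamma=99.98$. Its loss nevertheless keeps moving up and down.

Their oscillator model accounts for the lower sharpness. In that regime, however, it predicts zero oscillation amplitude [1, Theorem B.1]. A smooth model faces a basic obstacle: if the curvature along every step is below the threshold, the objective decreases at every step. This leaves a question open.

> *Can training with weight decay remain unstable forever when its sharpness is far below the threshold, and if so, why?*

We show that it can, and that on a standard data model it must. Weight decay keeps the residuals away from zero. The residuals push samples onto ReLU kinks from both sides, where equilibrium would require a gate to be open a fraction of the time. Gradient descent can realize this fraction only by switching the gate forever.

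Our contributions are the following.

- **Many kinks force the loss to oscillate (Theorem 3.1).** We prove a dichotomy for small steps, any fully connected architecture, and almost all inputs. Non-convergence alone would not give this, since a periodic orbit can have constant loss. We exclude such behavior by an arithmetic argument.
- **Weight decay creates many kinks, at every depth (Theorem 4.1).** For bias-free networks on the mixtures above, this holds at *all* stationary points below an explicit objective level, and not only at minimizers.
- **Training is then unstable at arbitrarily small step sizes (Theorem 5.1).** In the same setting, a run that reaches this level never converges, and its loss rises on a positive fraction of steps. The curvature along its steps averages $2/\eta-\gamma$, while its Hessian stays bounded.

## 2 Related Work

**Effects of weight decay.** In scale-invariant networks, weight decay removes stationary points and can cause periodic behavior [6]. Our objective has minimizers, and the obstruction is different. The regularized two-layer landscape is studied in [7]. Describing deep regularized networks through the Gram matrices of their layers follows [8], and two-class deep neural collapse [9] is a relative of our Lemma B.1.

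**Edge of Stability.** The phenomenon [2] is usually explained by third-order self-stabilization [3], on which [1] builds. Ahn, Zhang and Sra [4] related unstable training to the curvature along the step. Litman [5] proved by telescoping that this curvature averages $2/\eta$ for $C^2$ losses, provided the squared step lengths are not summable. We reuse that identity and prove the non-summability, in a setting where the Hessian does not see the curvature.

**Nonsmooth training.** Laurent and von Brecht [10] showed that minima with nonzero hinge loss are nondifferentiable in many unregularized networks. Samples lying on kinks were observed in [11], and oscillation caused by nondifferentiability is illustrated in [12]. Our gradients form a conservative field [13]. Josz and Lai [14] confine small-step subgradient iterates near critical points, and our Lemmas A.2 and A.3 adapt their method. Averaging of oscillations under vanishing steps is studied in [15]. The piecewise translations of Appendix A resemble those of sigma-delta quantization [17]. To our knowledge, none of these works proves a positive frequency of loss increases, or rules out convergence of deep networks on typical data.

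## 3 Many Kinks Force the Loss to Oscillate

Consider a fully connected network $f(\theta,x)$ with $D\ge1$ hidden ReLU layers of widths $m_1,\dots,m_D$. In this section it may have biases and several outputs. The inputs are the rows $x_k$ of $X\in\mathbb R^{n\times d}$. For $C^\infty$ losses $\ell_k\ge0$, put

$$L(\theta)=\frac1n\sum_k\ell_k(f(\theta,x_k)),\qquad L_\gamma=L+\frac\gamma2|\theta|^2 .$$

**Gates and runs.** A *pattern* $s$ assigns a gate in $\{0,1\}$ to each hidden unit at each sample. Replacing each ReLU by multiplication with its gate gives smooth *frozen* objectives $L^s$ and $L^s_\gamma$. The pattern is *admissible* at $\theta$ if it opens every positive preactivation and closes every negative one. Write $g(\theta,s)=\nabla L^s_\gamma(\theta)$. A *run* is a sequence

$$\theta_{t+1}=\theta_t-\eta\,g(\theta_t,s_t),\qquad s_t\text{ admissible at }\theta_t .$$

This is backpropagation with arbitrary tie-breaking at zero. The *sharpness* $S_t=\lambda_{\max}(\nabla^2L^{s_t}(\theta_t))$ is the value that automatic differentiation reports.

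A point is *stationary* if some convex combination of its admissible gradients vanishes. It is *resonant* if the weights of this combination can be chosen rational.

**Counting kinks.** Under each pattern admissible for sample $k$, every frozen preactivation is an affine function of the input. Let $\kappa_k$ be the dimension of the span of the input gradients of all those that vanish at $x_k$. The sample is *pinned* if $\kappa_k\ge1$. The *kink count* is $\kappa(\theta)=\sum_k\kappa_k$.

Let $P'$ be the number of parameters outside the first weight matrix $W_1$, and set

$$\kappa_0=P'+2m_1^2+1 .$$

This number does not depend on $n$ or $d$.

**Theorem 3.1 (Few kinks or perpetual oscillation).** *For Lebesgue-almost every $X$, the following holds for all $\gamma>0$.*

*(a) For every $\eta>0$, the limit of a convergent run satisfies $\kappa\le\kappa_0$.*

*(b) For all $R,\zeta>0$ there are $\eta_0,c>0$ such that every run with $|\theta_0|\le R$ and $\eta\le\eta_0$ has $S_t\le1/c$ for all $t$ and satisfies at least one of the following.*

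1. *The steps at which $\theta_t$ is within $\zeta$ of a stationary point with $\kappa\le\kappa_0$ have upper density greater than $1-\zeta$.*
2. *The steps with $L_\gamma(\theta_{t+1})-L_\gamma(\theta_t)\ge c\eta$ have lower density at least $c$. If there are no biases, the same holds for $L$.*

The proof, in Appendix A, rests on two propositions. Without biases, Euler's identity shows that $\omega(\theta)=\theta\cdot g(\theta,s)$ is the same for all admissible $s$ and is continuous in $\theta$.

**Proposition 3.2 (A flat loss curve requires resonance).** *Let $K$ be compact and contain no resonant point. There are $N,c,\eta_0>0$ such that every run with $\theta_0\in K$ and $\eta\le\eta_0$ satisfies*

$$\max_{t<N}|L_\gamma(\theta_{t+1})-L_\gamma(\theta_t)|\ge c\eta .$$

*Without biases, the same holds for $L$ whenever $\omega(\theta_0)\le c$.*

**Proposition 3.3 (Resonance requires few kinks).** *For almost every $X$ and all $\gamma>0$, every resonant point has $\kappa\le\kappa_0$.*

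## 4 The Mechanism Is a Fractional Gate

From now on the network has no biases and one output:

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\max(z_l,0),\qquad f=a\cdot h_D .$$

There are $n/2$ samples in each of two classes $y_k\in\{+,-\}$. The losses $\ell_k=\ell_{y_k}$ have bounded second derivatives. Define

$$\Lambda_*=\tfrac12\min\Big\{\inf_{f\le0}\ell_+(f),\ \inf_{f\ge0}\ell_-(f)\Big\}.$$

A network whose outputs all have one sign has loss at least $\Lambda_*$. For the square loss $\frac12(f\mp1)^2$ we have $\Lambda_*=\frac14$. For the logistic loss, $\Lambda_*=\frac12\log2$.

Let $\Gamma$ be a positive definite $2\times2$ matrix with $\Gamma^{+-}>0$. It will be the Gram matrix of the class means, whose inner product is typically positive for uncentered data such as pixel intensities. Put $(G_0)_{kk'}=\Gamma^{y_ky_{k'}}/n$.

**Assumption 1 (with tolerance $c$).** For some $\beta\in(0,c]$,

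$$\|XX^\top/n-G_0-\beta I\|\le c\beta .$$

**Theorem 4.1 (Weight decay pins samples at every depth).** *Fix the depth, the widths, the losses, $\gamma>0$ and $\Lambda<\Lambda_*$. For almost every such $\Gamma$ there is $c>0$, independent of $n$ and $d$, with the following property. Under Assumption 1 with tolerance $c$, every stationary point with $L_\gamma\le\Lambda$ has at least $cn$ pinned samples.*

The proof, in Appendix B, works at two scales.

**The class means demand a fractional gate.** Replace each class by its mean. We determine the structure of every stationary point that separates the two means. The early layers act linearly and gradually decorrelate the classes. Each unit of the last hidden layer serves one class and has preactivation exactly zero on the other. Equilibrium requires that this gate be open with probability $p\in(0,1)$, where $p$ is the correlation of the features entering that layer.

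**The samples cannot share the fraction among themselves.** One might try to open the gate on a fraction $p$ of the samples. In high dimension, however, each sample has a nearly private input direction, represented by the term $\beta I$. Along this direction, an open gate lowers that sample's own preactivation. The open samples would then lie below the closed ones, which is impossible.

## 5 How Weight Decay Keeps Training Unstable

Let $x_k=\mu_{y_k}+\tau\xi_k$, where the $\xi_k\sim N(0,I_d)$ are independent and $\mu_\pm$ have Gram matrix $\Gamma$. With $d_t=\theta_{t+1}-\theta_t$, define the *step curvature* $\tilde S_t$ by

$$L(\theta_{t+1})=L(\theta_t)+\nabla L^{s_t}(\theta_t)\cdot d_t+\tfrac12\tilde S_t|d_t|^2 .$$

**Theorem 5.1 (Edge of Stability without sharpness).** *Fix the depth, the widths, the losses, $\gamma>0$ and $\Lambda'<\Lambda<\Lambda_*$, as in Section 4. For almost every $\Gamma$ with $\Gamma^{+-}>0$ there is $C$ such that, if*

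$$n\ge C,\qquad C\,\frac nd\le\tau\le\frac1C\sqrt{\frac nd},$$

*then the following holds with probability at least $1-3e^{-n/2}$. The constants $c,\eta_0>0$ may depend on the data, but not on $\eta$ or the run.*

*(a) For every $\eta>0$, each step taken from $\{L_\gamma\le\Lambda\}$ has $|d_t|\ge c\eta$ and $S_t\le C$. In particular, no run converges to a point with $L_\gamma<\Lambda$.*

*(b) For every $\eta>0$, each bounded run that visits $\{L_\gamma\le\Lambda\}$ infinitely often satisfies*

$$\lim_{T\to\infty}\frac{\sum_{t<T}\tilde S_t|d_t|^2}{\sum_{t<T}|d_t|^2}=\frac2\eta-\gamma .$$

*(c) If $\eta\le\eta_0$, a run that reaches $\{L_\gamma\le\Lambda'\}$ stays in $\{L_\gamma\le\Lambda\}$ from then on. Each of $L$ and $L_\gamma$ increases by at least $c\eta$ on a set of steps of lower density at least $c$.*

The range of $\tau$ is nonempty once $d\ge C^4n$. The proof is in Appendix C.

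These sublevel sets are nonempty for small $\gamma$. For the square loss and widths at least 2, Appendix C constructs an interpolating network $\theta^\circ$ with

$$L_\gamma(\theta^\circ)\le\gamma\big(D+2/\lambda_{\min}(\Gamma)\big).$$

Without weight decay, $\theta^\circ$ is a fixed point of training. Once a weight decay is switched on that makes this bound at most $\Lambda'$, every small-step run from $\theta^\circ$ oscillates forever.

## 6 Implications

The following hold in the setting of Theorem 5.1.

- **Sharpness can miss the instability entirely.** The ratio $S_t/(2/\eta)$ tends to zero with $\eta$, while the step curvature averages exactly the classical threshold. The difference comes from gates crossed during a step. This proves, in a strong form, the warning of [1] about curvature diagnostics.
- **A smaller step does not restore monotone training.** It reduces the size of the loss increases in proportion to $\eta$. Their frequency stays bounded below.
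- **Weight decay gives confinement but prevents convergence.** The norm and the sharpness remain bounded, yet no fixed point exists below the level $\Lambda$.

## 7 Limitations

**Scope.** Theorems 4.1 and 5.1 concern two classes, no biases, fixed widths, and $d$ at least a large multiple of $n$. They do not cover the CIFAR-10 experiment of [1]. Theorem 3.1 covers its MLP architecture, but we have not shown that the run there has many kinks. Counting gate switches and measuring $\tilde S_t$ would test this explanation.

**Reaching the level.** We do not prove that a deep network started at random reaches $\{L_\gamma\le\Lambda'\}$. We prove what happens to every small-step run that does.

**Constants.** They come from compactness arguments and are not explicit.

## 8 Conclusion

For bias-free ReLU networks of any depth on the mixtures studied here, gradient descent with weight decay cannot converge to a good fit. Every low-objective equilibrium requires fractional gates. Small-step training realizes them by perpetual switching, which makes the loss oscillate at bounded sharpness.

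## References

1. M. Saether, A. Kolic, T. Poggio, P. Beneventano. Does weight decay enhance training stability? arXiv:2605.16622, 2026.
2. J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
3. A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
4. K. Ahn, J. Zhang, S. Sra. Understanding the unstable convergence of gradient descent. ICML, 2022.
5. E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
6. E. Lobacheva, M. Kodryan, N. Chirkova, A. Malinin, D. Vetrov. On the periodic behavior of neural network training with batch normalization and weight decay. NeurIPS, 2021.
7. E. Boursier, M. Bowditch, M. Englert, R. Lazić. Favorability of loss landscape with regularization requires both large overparametrization and initialization. TMLR, 2026.
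8. A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. NeurIPS, 2022.
9. P. Súkeník, M. Mondelli, C. Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. NeurIPS, 2023.
10. T. Laurent, J. von Brecht. The multilinear structure of ReLU networks. ICML, 2018.
11. C. Yun, S. Sra, A. Jadbabaie. Efficiently testing local optimality and escaping saddles for ReLU networks. ICLR, 2019.
12. S. K. Kumar. GD doesn't make the cut: three ways that non-differentiability affects neural network training. arXiv:2401.08426, 2024.
13. J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Mathematical Programming, 2021.
14. C. Josz, L. Lai. Global stability of first-order methods for coercive tame functions. arXiv:2308.00899, 2023.
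15. J. Bolte, E. Pauwels, R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. Journal of the European Mathematical Society.
16. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
17. C. S. Güntürk, N. T. Thao. Ergodic dynamics in sigma-delta quantization: tiling invariant sets and spectral analysis of error. Advances in Applied Mathematics, 2005.

## Appendix A. Proof of the Dichotomy

There are finitely many patterns. Each pattern $s$ is admissible on a closed set, and $L=L^s$ on that set. The function $L_\gamma$ is locally Lipschitz and has compact sublevel sets.

### A.1 A lemma on translations

**Lemma A.1.** *For each symbol $s$ in a finite set, let $g_s,q_s$ be vectors and $b_s$ a number. Suppose that for all $t\ge0$,*

$$u_{t+1}=u_t-g_{s_t},\qquad q_{s_t}\cdot u_t+b_{s_t}=0 .$$

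*Then there is a nonempty finite list of symbols occurring in $(s_t)$ whose averages satisfy $\bar q\cdot\bar g=0$.*

*Proof.* Cover $\{u_t\}$ by finitely many affine subspaces. Choose the cover to minimize first the largest dimension $e$, and then the number of members of dimension $e$. Denote these members by $A_1,\dots,A_j$. Call a set *thin* if finitely many affine subspaces of dimension less than $e$ cover it. For $e=0$, this means that it is empty. By minimality, no set $\{u_t\}\cap A_i$ is thin.

Fix $i$. Sort the points $u_t\in A_i$ into finitely many groups, according to $s_t$ and to a member of the cover containing $u_{t+1}$. A group whose successors lie in a member of dimension less than $e$ is thin. Hence some group that is not thin has a common symbol $s$ and successors in some $A_{i'}$. This group affinely spans $A_i$. Therefore $A_i-g_s=A_{i'}$, and $q_s\cdot u+b_s=0$ on all of $A_i$.

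The map $i\mapsto i'$ has a cycle. The subspaces on the cycle are translates of one linear space $U$. The sum of the $g_s$ around the cycle lies in $U$, and each corresponding $q_s$ is orthogonal to $U$. ∎

### A.2 Proof of Proposition 3.2

Let $\mathcal L$ be $L_\gamma$ or $L$, and suppose the claim fails. Then for each integer $\nu$ there is a run with $\eta_\nu\le1/\nu$ and $\theta_0^\nu\in K$ whose first $\nu$ increments of $\mathcal L$ are smaller than $\eta_\nu/\nu$ in absolute value. When $\mathcal L=L$, we also have $\omega(\theta_0^\nu)\le1/\nu$.

Pass to a diagonal subsequence on which $\theta_0^\nu\to\theta^*\in K$ and each $s_t^\nu$ is eventually equal to some $s_t$. For fixed $t$ we have $\theta_t^\nu\to\theta^*$, so $s_t$ is admissible at $\theta^*$. Put $g_s=g(\theta^*,s)$ and $q_s=\nabla\mathcal L^s(\theta^*)$. Then

$$(\theta_t^\nu-\theta_0^\nu)/\eta_\nu\to u_t,\qquad u_{t+1}=u_t-g_{s_t}.$$

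For fixed $t$, Taylor's formula gives

$$\mathcal L(\theta_0^\nu)+o(\eta_\nu)=\mathcal L(\theta_t^\nu)=\mathcal L^{s_t}(\theta_0^\nu)+\eta_\nu\,q_{s_t}\cdot u_t+o(\eta_\nu).$$

So the limit $b_s=\lim(\mathcal L^s(\theta_0^\nu)-\mathcal L(\theta_0^\nu))/\eta_\nu$ exists for every occurring $s$, and $q_{s_t}\cdot u_t+b_{s_t}=0$. Lemma A.1 yields a rational average of admissible gradients with $\bar q\cdot\bar g=0$.

If $\mathcal L=L_\gamma$, then $\bar q=\bar g$. If $\mathcal L=L$, then $\bar q=\bar g-\gamma\theta^*$, so $|\bar g|^2=\gamma\,\omega(\theta^*)\le0$. In both cases $\bar g=0$. Thus $\theta^*$ is resonant, a contradiction. ∎

### A.3 Proof of Proposition 3.3

We use the following counting principle. Suppose a linear system in $X$ depends smoothly on a parameter in an open subset of $\mathbb R^j$. Then the matrices $X$ that solve it, for some parameter at which its rank exceeds $j$, form a null set.

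To see this, choose a nonzero minor of size $j+1$. It expresses $j+1$ entries of $X$ as smooth functions of the parameter and the other entries. So these $X$ lie in a smooth image of a space of dimension $nd-1$.

Now let $\theta$ be resonant, and fix a finite list of admissible patterns whose gradients average to zero. Let $q=\operatorname{rank}W_1$. If $q=0$, then $\kappa=0$. Otherwise write $W_1=AH^\top$, where $A\in\mathbb R^{m_1\times q}$ and $H\in\mathbb R^{d\times q}$ have full column rank. Put $U=XH$, with rows $u_k$. Let $\theta'$ denote the parameters outside $W_1$.

The stationarity equation for $W_1$ is

$$X^\top\Delta=n\gamma HA^\top .$$

Here row $k$ of $\Delta$ is minus the derivative of $\ell_k$ with respect to the first-layer preactivations, averaged over the list. For a fixed list, this row is a smooth function of $(A,\theta',u_k)$. With $V=\Delta A$, the matrix $X$ solves

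$$XH=U,\qquad X^\top V=n\gamma HA^\top A. \tag{1}$$

The last right-hand side has rank $q$, so $V$ has rank $q$. The homogeneous system $XH=0$, $X^\top V=0$ has a solution space of dimension $(n-q)(d-q)$. Hence (1) has rank $nq+dq-q^2$.

The system depends smoothly on $(H,U,A,\theta',\gamma)$. Each $u_k$ satisfies $\kappa_k$ independent affine equations, whose coefficients are polynomials in $(A,\theta')$. After choosing a nonzero minor, we can solve them smoothly for $\kappa_k$ coordinates of $u_k$. This leaves

$$dq+(nq-\kappa)+m_1q+P'+1$$

parameters. The rank exceeds this number whenever $\kappa>P'+1+m_1q+q^2$, and in particular whenever $\kappa>\kappa_0$. There are countably many choices of the list, the rank, the equations and the minors. The counting principle finishes the proof. ∎

### A.4 Small steps and continuous time

**Lemma A.2.** *Suppose runs with $\eta_\nu\to0$ stay in a fixed compact set for $\lceil T/\eta_\nu\rceil$ steps. Along a subsequence, their linear interpolations converge uniformly on $[0,T]$ to a Lipschitz curve. Almost everywhere, $-\dot\theta$ is a convex combination of admissible gradients and $\frac{d}{dt}L_\gamma=-|\dot\theta|^2$.*

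*Proof.* Apply the Arzelà–Ascoli theorem. For each $s$, take a weak-* limit $\lambda_s(t)$ of the indicator that the run uses $s$ at time $t$. Then $\dot\theta=-\sum_s\lambda_sg(\theta,s)$. Since admissibility is a closed condition, $\lambda_s$ vanishes almost everywhere that $s$ is inadmissible.

On the set of times at which $s$ is admissible, $L_\gamma(\theta(t))=L^s_\gamma(\theta(t))$. So $\frac d{dt}L_\gamma=g(\theta,s)\cdot\dot\theta$ almost everywhere on that set. Averaging over $s$ gives the identity. ∎

**Lemma A.3.** *If $\Lambda'<\Lambda$ and $\eta$ is small enough, every run starting in $\{L_\gamma\le\Lambda'\}$ stays in $\{L_\gamma\le\Lambda\}$.*

*Proof.* The signs of all preactivations partition the parameter space into semialgebraic sets. Each is a finite union of smooth manifolds. On each manifold, all admissible frozen objectives coincide with $L_\gamma$, so a stationary point is critical for the restriction of $L_\gamma$. By Sard's theorem, some $\Lambda''\in(\Lambda',\Lambda)$ is not a stationary value.

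Suppose that runs with $\eta\to0$ exceed $\Lambda''$. Until they first do so, each step changes $L_\gamma$ by $O(\eta)$. So this takes at least $T/\eta$ steps, for some fixed $T>0$. Apply Lemma A.2 to the last stretch of duration $T$. Along the limit curve, $L_\gamma$ is nonincreasing, is at most $\Lambda''$, and ends at $\Lambda''$. The curve is therefore constant, at a stationary point of value $\Lambda''$. This is a contradiction. ∎

### A.5 Proof of Theorem 3.1

Take $X$ as in Proposition 3.3.

**(a)** If a run converges, its gradients tend to zero and some pattern recurs infinitely often. That pattern is admissible at the limit and has zero gradient there. So the limit is resonant, and Proposition 3.3 applies.

**(b)** By Lemma A.3, for small $\eta$ the runs stay in a compact set $B$. On $B$ the frozen Hessians are bounded, and each step changes $L$ and $L_\gamma$ by at most $C\eta$.

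Let $K$ be $B$ minus the open $\zeta$-neighborhood of the stationary points with $\kappa\le\kappa_0$. Then $K$ is compact and has no resonant point. If alternative 1 fails, the run visits $K$ with lower density at least $\zeta$. By Proposition 3.2, each visit is followed within $N$ steps by an increment of $L_\gamma$ of absolute value at least $c\eta$.

For $L$, we must discard the visits with $\omega>c$. A limit curve in $B$ satisfies $\omega=-\theta\cdot\dot\theta$ and $\int_0^T|\dot\theta|^2\le\max_BL_\gamma$. So its time average of $|\omega|$ is $O(T^{-1/2})$, uniformly over such curves. Take $T$ large and then $\eta$ small. By Lemma A.2, the average of $|\omega(\theta_t)|$ over every block of $\lceil T/\eta\rceil$ steps is at most $c\zeta/2$. The discarded visits thus have upper density at most $\zeta/2$.

In either case, the increments $v_t$ satisfy $\sum_{t<T}|v_t|\ge c_1\eta T$ for large $T$, with $c_1>0$ independent of $\eta$. Their partial sums are bounded, so $\sum_{t<T}\max(v_t,0)\ge c_1\eta T/3$ for large $T$. Since $v_t\le C\eta$, at least $c_1T/(6C)$ of these steps have $v_t\ge c_1\eta/6$. ∎

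## Appendix B. Proof of Theorem 4.1

### B.1 Setup

For the pattern $s=(s_1,\dots,s_D)$ of one sample, define the backpropagated vectors

$$b^s_D=s_D\odot a,\qquad b^s_l=s_l\odot W_{l+1}^\top b^s_{l+1}.$$

At a stationary point, each sample has a distribution $\lambda_k$ on its admissible patterns. With $r_k=-\ell_k'(f(\theta,x_k))$ and $\delta_{l,k}=r_k\mathbb E_{\lambda_k}b^s_l$, stationarity reads

$$\gamma W_l=\frac1n\sum_k\delta_{l,k}h_{l-1,k}^\top,\qquad \gamma a=\frac1n\sum_kr_kh_{D,k}. \tag{2}$$

### B.2 The two-point problem

A *two-point equilibrium* consists of weights $W_2,\dots,W_D,a$, first-layer preactivations $z_1^\pm$, and distributions $\lambda^\pm$ on the patterns admissible for the resulting preactivations $z_l^\pm$. Let $f^\pm$ be the outputs, and put

$$r^\pm=-\tfrac12\ell_\pm'(f^\pm),\qquad\delta_l^\pm=r^\pm\,\mathbb E_{\lambda^\pm}b_l^s .$$

Collect the two classes as the columns of $Z_l,H_l,\Delta_l\in\mathbb R^{m_l\times2}$, and write $r=(r^+,r^-)^\top$. We require

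$$\gamma Z_1=\Delta_1\Gamma,\qquad\gamma W_l=\Delta_lH_{l-1}^\top\ \ (2\le l\le D),\qquad\gamma a=H_Dr. \tag{3}$$

Put $K_0=\Gamma$ and $K_l=H_l^\top H_l$. Call a unit *dead* if its row of $H_l$ is zero, and *live* otherwise. A live unit is *mixed* if both entries of its row are positive. It is a *$+$ unit* or a *$-$ unit* if only that entry is positive. By (3), dead units have zero outgoing weights.

**Lemma B.1.** *Suppose $f^+>0>f^-$. Then:*

1. *Every $K_l$ is invertible and $Z_l=H_l$. For $1\le l<D$, we have $W_D\cdots W_{l+1}=H_DK_l^{-1}H_l^\top$.*
2. *Layer $D$ has no mixed unit, and $r^+>0>r^-$. Each $+$ unit $i$ of that layer has $a_i>0$ and*
$$\lambda^-(s_{D,i}=1)=p:=\frac{K_{D-1}^{+-}}{\sqrt{K_{D-1}^{++}K_{D-1}^{--}}}\in(0,1).$$
3. *Under $\lambda^-$, all live units in layers $l<D$ are open almost surely.*
4. *If $\Gamma$ lies outside a null set that depends only on $D$, $\gamma$ and the losses, then $p$ is irrational.*

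*Proof.* **Preactivations are nonnegative.** If the nonnegative vectors $h_l^\pm$ were linearly dependent, positive homogeneity would give $f^+f^-\ge0$. So every $K_l$ is invertible. Also $K_l^{+-}\ge0$.

By (3), $\gamma Z_l=\Delta_lK_{l-1}$. Suppose $z^-_{l,j}<0$. Then $\delta^-_{l,j}=0$, so row $j$ of $\gamma Z_l$ is $\delta^+_{l,j}(K_{l-1}^{++},K_{l-1}^{+-})$. This forces $\delta^+_{l,j}<0$, hence $z^+_{l,j}<0$, hence $\delta^+_{l,j}=0$, a contradiction. The other class is symmetric. Thus $Z_l=H_l$ and

$$\Delta_l=\gamma H_lK_{l-1}^{-1},\qquad W_l=H_lK_{l-1}^{-1}H_{l-1}^\top\ \ (l\ge2). \tag{4}$$

The product of these matrices telescopes, which proves part 1.

**Each layer is linear or separates the classes.** Set $W_{D+1}=a^\top$ and $\Delta_{D+1}=r^\top$. By (3) and (4),

$$W_{l+1}^\top\Delta_{l+1}-\Delta_l=H_lQ_l,\qquad Q_l:=\gamma^{-1}\Delta_{l+1}^\top\Delta_{l+1}-\gamma K_{l-1}^{-1}. \tag{5}$$

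The left side vanishes in every entry where the activation is positive, because that gate is open. So a mixed row $h$ gives $hQ_l=0$, a $+$ unit gives $Q_l^{++}=0$, and a $-$ unit gives $Q_l^{--}=0$.

The matrix $Q_l$ is symmetric and $H_l$ has rank two. Hence a mixed row, together with any row independent of it, forces $Q_l=0$. If there is no mixed row, then $K_l$ is diagonal and $Q_l$ has zero diagonal.

**The last hidden layer.** Since $rr^\top$ has rank at most one, $Q_D\ne0$. So layer $D$ has no mixed unit, $K_D$ is diagonal, and

$$(r^\pm)^2=\gamma^2(K_{D-1}^{-1})^{\pm\pm},\qquad\gamma f^\pm=r^\pm K_D^{\pm\pm}. \tag{6}$$

Thus $r^+>0>r^-$. A $+$ unit $i$ has $a_i=r^+h^+_{D,i}/\gamma>0$. Its signals are $\delta^+_{D,i}=r^+a_i$ and $\delta^-_{D,i}=r^-a_i\,\lambda^-(s_{D,i}=1)$. By (4), their ratio is

$$\delta^-_{D,i}/\delta^+_{D,i}=-K_{D-1}^{+-}/K_{D-1}^{--}.$$

By (6), $r^+/|r^-|=(K_{D-1}^{--}/K_{D-1}^{++})^{1/2}$. Together these give the formula for $p$. We have $p<1$ by invertibility.

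**No earlier layer separates the classes.** For $1\le j<D$, the equation $Q_j=0$ and (4) give $K_{j-1}=K_jK_{j+1}^{-1}K_j$. If this holds for all $l<j<l'$, then for some positive definite $T$,

$$K_j=K_{l'}^{1/2}\,T^{\,l'-j}K_{l'}^{1/2}\qquad(l\le j\le l'). \tag{7}$$

If $K_l$ and $K_{l'}$ are diagonal, then so is $T$, by uniqueness of positive definite roots. So no stretch of non-diagonal matrices can lie between two diagonal ones. Let $l_1\ge1$ be the first index with $K_{l_1}$ diagonal. Then $K_l$ is diagonal for all $l\ge l_1$.

Suppose $l_1<D$. Then $p=0$, so under $\lambda^-$ all $+$ units of layer $D$ are closed. By (4), the weights above layer $l_1$ connect only units of the same class. Backpropagating gives $\delta^-_{l_1,j}=0$ for every $+$ unit $j$ of layer $l_1$. But (4) gives

$$\delta^-_{l_1,j}=\gamma h^+_{l_1,j}(K_{l_1-1}^{-1})^{+-}<0 .$$

Hence $l_1=D$. So $K_l^{+-}>0$ for all $l<D$, and $Q_l=0$ for $1\le l<D$. In particular $p>0$, which completes part 2.

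**Earlier gates are open.** We use downward induction on $l<D$. Only $+$ units need attention, since the other live units have positive preactivation on class $-$.

For $\lambda^-$-almost every $s$, we have $H_D^\top b_D^s=(\alpha,f^-)^\top$ for some $\alpha\ge0$. By the induction hypothesis and part 1, a $+$ unit $j$ of layer $l$ satisfies

$$(W_{l+1}^\top b^s_{l+1})_j=h^+_{l,j}\big[(K_l^{-1})^{++}\alpha+(K_l^{-1})^{+-}f^-\big]>0 .$$

Since $Q_l=0$, equation (5) gives $\mathbb E_{\lambda^-}[(1-s_{l,j})(W_{l+1}^\top b^s_{l+1})_j]=0$. So $s_{l,j}=1$ almost surely. This proves part 3.

**Irrationality.** Fix $p$. The pair $(f^+,f^-)$ determines $r$. By (6), it then determines $K_D$ and

$$K_{D-1}^{\pm\pm}=\frac{\gamma^2}{(r^\pm)^2(1-p^2)}.$$

So it determines $K_{D-1}$, and by (7) also $\Gamma=K_0$. All these dependences are smooth on the open set where $r^+>0>r^-$ and $f^+>0>f^-$. For each $p$, the possible $\Gamma$ therefore lie in a smooth image of a two-dimensional set, which is null in the three-dimensional space of symmetric matrices. Taking the union over rational $p$ proves part 4. ∎

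### B.3 Passing to the two-point limit

Take $\Gamma$ outside the null set of Lemma B.1, and suppose Theorem 4.1 fails. Then there is a sequence of datasets satisfying Assumption 1 with tolerance tending to zero. Each has a stationary point with $L_\gamma\le\Lambda$, and the fraction of pinned samples tends to zero. We pass to subsequences freely.

We have $|\theta|^2\le2\Lambda/\gamma$ and $\|XX^\top/n\|=O(1)$. So all activations, the $r_k$ and the $\delta_{l,k}$ are bounded in mean square over the samples. Write $\langle\cdot\rangle_\pm$ for class averages. Equation (2) for $W_1$ and Assumption 1 give

$$\gamma z_{1,k}=\tfrac12\sum_{y=\pm}\Gamma^{y_ky}\langle\delta_1\rangle_y+\beta\,(\delta_{1,k}+e_k),\qquad\frac1n\sum_k|e_k|^2\to0, \tag{8}$$

where $\beta\to0$.

We may assume that $W_2,\dots,W_D$, $a$, $\langle\delta_1\rangle_\pm$ and $\langle\lambda_k\rangle_\pm$ converge. By (8), $z_{1,k}$ converges in mean square to a limit $z_1^{y_k}$ that depends only on the class. The same follows for all activations, and $r_k\to2r^{y_k}$ in mean square.

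The limits $\lambda^\pm$ charge only admissible patterns, because admissibility is a closed condition. Taking limits in (2) and (8) gives a two-point equilibrium. Its loss is at most $\Lambda<\Lambda_*$, so $f^+>0>f^-$. Lemma B.1 applies, and $p$ is irrational.

From now on, the words live, dead and $\pm$ unit refer to this limit, as do $a_i$, $H_l$ and $K_l$.

### B.4 Comparing individual samples

By Markov's inequality, we can choose a set of *typical* samples, forming a fraction $1-o(1)$ of class $-$, such that uniformly over this set:

- $z_{1,k}\to z_1^-$ and $e_k\to0$;
- the $\lambda_k$-probability that all live units below layer $D$ are open tends to one;
- the sample is not pinned.

Let $I$ be the set of $+$ units in layer $D$, and put $p_{ik}=\lambda_k(s_{D,i}=1)$. For each $i\in I$, the class average of $p_{ik}$ tends to $p$. Admissibility gives the monotonicity

$$z_{D,ik}<z_{D,ik'}\ \Longrightarrow\ p_{ik}\le p_{ik'}. \tag{9}$$

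**Typical samples have binary gates on $I$.** A typical sample has an admissible pattern that opens all live units below layer $D$. Under that pattern, the frozen preactivation of $i\in I$ is a linear form in the input. Its value at the mean input of class $+$ tends to $h^+_{D,i}>0$, so the form is nonzero. Since the sample is not pinned, $z_{D,ik}\ne0$. Hence $p_{ik}\in\{0,1\}$.

**The case $D=1$.** For typical $k,k'$, equation (8) gives

$$\gamma(z_{1,ik}-z_{1,ik'})/\beta=2r^-a_i(p_{ik}-p_{ik'})+o(1).$$

Since $r^-a_i<0$, the values $p_{ik}=1$ and $p_{ik'}=0$ would contradict (9). So all typical samples share one binary gate. This contradicts $0<p<1$.

**The case $D\ge2$.** Put

$$w_i=\frac{a_ih^+_{D,i}}{f^+},\qquad\alpha_k=\sum_{i\in I}w_ip_{ik}.$$

The weights $w_i$ are positive and sum to one. Let $J=H_DK_1^{-1}H_1^\top$ be the limit of $W_D\cdots W_2$. For typical $k$, the $-$ units of layer $D$ are open, so

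$$\delta_{1,k}=2r^-H_1K_1^{-1}(f^+\alpha_k,\ f^-)^\top+o(1).$$

For two typical samples, every live unit below layer $D$ has nonnegative preactivation on both, so its ReLU acts as the identity. Dead units are 1-Lipschitz and their outgoing weights tend to zero. Therefore

$$z_{D,k}-z_{D,k'}=J(z_{1,k}-z_{1,k'})+o(1)\,|z_{1,k}-z_{1,k'}| .$$

Combining the last two displays with (8) gives, for every $i\in I$,

$$\frac\gamma\beta\,(z_{D,ik}-z_{D,ik'})=2r^-f^+h^+_{D,i}(K_1^{-1})^{++}\,(\alpha_k-\alpha_{k'})+o(1).$$

The coefficient of $\alpha_k-\alpha_{k'}$ is negative. Suppose $\alpha_k-\alpha_{k'}$ stayed above a positive constant along a subsequence. Then eventually $z_{D,ik}<z_{D,ik'}$ for all $i\in I$, and (9) would give $\alpha_k\le\alpha_{k'}$, a contradiction. So the $\alpha_k$ are asymptotically equal on typical samples. Their average tends to $p$, so $\alpha_k\to p$ uniformly.

Let $A_k=\{i\in I:p_{ik}=1\}$. Along a subsequence, the empirical distribution of these sets over typical samples converges to some $\pi$. It satisfies

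$$\pi(i\in A)=p\ \ \text{for all }i\in I,\qquad\sum_{i\in A}w_i=p\ \ \text{for all }A\in\operatorname{supp}\pi .$$

Consider the linear system in the unknowns $(w',p')$:

$$\sum_{i\in I}w_i'=1,\qquad\sum_{i\in A}w_i'=p'\quad(A\in\operatorname{supp}\pi).$$

It has integer coefficients and the real solution $(w,p)$, so it has a rational solution. Averaging its equations against $\pi$ gives

$$p'=\sum_iw_i'\,\pi(i\in A)=p .$$

Thus $p$ is rational, a contradiction. This proves Theorem 4.1. ∎

## Appendix C. Proof of Theorem 5.1

**The data satisfy Assumption 1.** We use the Gaussian singular value bound [16]. For $j\le j'$, the singular values of a standard Gaussian $j\times j'$ matrix lie in $[\sqrt{j'}-\sqrt j-t,\ \sqrt{j'}+\sqrt j+t]$, and each side fails with probability at most $e^{-t^2/2}$.

Let $\Xi$ have rows $\xi_k$, and take $t=\sqrt n$. With probability at least $1-3e^{-n/2}$, we have $\|\Xi\Xi^\top/d-I\|\le5\sqrt{n/d}$, and the restriction of $\Xi$ to the span of the means has norm at most $3\sqrt n$. With $\beta=\tau^2d/n$, this gives

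$$\|XX^\top/n-G_0-\beta I\|\le C_\Gamma\,\tau+5\beta\sqrt{n/d}.$$

The hypotheses give $\beta\le C^{-2}$, $\tau/\beta\le C^{-1}$ and $\sqrt{n/d}\le C^{-2}$. So for large $C$, Assumption 1 holds with the tolerance $c$ of Theorem 4.1, and $cn>\kappa_0$.

Every stationary point in $K=\{L_\gamma\le\Lambda\}$ then has $\kappa>\kappa_0$. Since $X$ has a density, Proposition 3.3 shows that almost surely $K$ contains no resonant point.

**(a)** No admissible gradient vanishes on $K$. By compactness, their norms are bounded below, which gives $|d_t|\ge c\eta$.

For the sharpness, take a unit parameter direction with first-layer block $V$. On $K$, the frozen output at $x_k$ and its first two directional derivatives are $O(|W_1x_k|+|Vx_k|)$. Their mean squares are therefore $O(\|X\|^2/n)=O(1)$. Since $\ell_\pm''$ is bounded, $S_t\le C$ after enlarging $C$, uniformly in $n$, $d$ and $\eta$.

**(b)** The definition of $\tilde S_t$ and the update rule give

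$$L_\gamma(\theta_{t+1})-L_\gamma(\theta_t)=\tfrac12\big(\tilde S_t+\gamma-2/\eta\big)|d_t|^2 .$$

The left side has bounded partial sums, while $\sum_t|d_t|^2=\infty$ by (a). Summing and dividing proves the claim, as in [5].

**(c)** Choose $\Lambda''\in(\Lambda',\Lambda)$. By Lemma A.3, for small $\eta$ the run stays in $\{L_\gamma\le\Lambda''\}$. This compact set has positive distance from the complement of $K$, and that complement contains every stationary point with $\kappa\le\kappa_0$. Take $\zeta<1$ smaller than this distance. Alternative 1 of Theorem 3.1(b) is then impossible, so alternative 2 holds. ∎

**The interpolating network.** Let $y\in\{\pm1\}^n$ be the label vector and $v=X^\top(XX^\top)^{-1}y$. Assumption 1 with tolerance at most $1/2$ gives $XX^\top/n\succeq G_0+\frac\beta2I$. The vector $y$ lies in the range of $G_0$, whose nonzero eigenvalues are those of $\Gamma/2$. Hence $|v|^2\le2/\lambda_{\min}(\Gamma)$.

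Use two first-layer units with weights $v$ and $-v$. Carry them through the remaining hidden layers with unit weights, subtract them at the output, and set all other weights to zero. The resulting network $\theta^\circ$ interpolates the labels and has $|\theta^\circ|^2=2|v|^2+2D$. This gives the bound stated in Section 5.
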